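# Loss Predictors in Contextual Bandits: Optimal Rates for Every Policy Class by Weighted Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which the learner sees a prediction of each loss vector before acting. If the predictions have total squared error $\mathcal E$, regret of order $\sqrt{\mathcal E}$ is possible without contexts, whereas the worst policy classes force $\min\{\sqrt{\mathcal E}\,T^{1/4},\sqrt T\}$. We determine the rate of every policy class, with no realizability assumption. For $N$ policies and $K$ actions it is $\sqrt{\mathcal E}+\min\{D,\sqrt{D\mathcal E}\}$, up to factors polynomial in $K$, $\ln N$ and $\ln T$. Here $D$ is an eluder dimension of the class in adversarial environments and a star number in stochastic ones, in both cases capped at $\sqrt T$. At an additive cost governed by the eluder dimension, our algorithm also adapts to unknown error and competes with the best of $M$ predictors with only logarithmic dependence on $M$. Finally, we classify all infinite binary policy classes.

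**Keywords:** Contextual Bandits · Loss Predictors · Eluder Dimension · Star Number

## 1 Introduction

In the *contextual bandit* problem [1], a learner repeatedly observes a context, plays one of $K$ actions and sees the loss of that action only. It competes with the best of $N$ policies, and the optimal regret after $T$ rounds is of order $\sqrt T$. Often the learner also has a model of the losses, for instance one trained on an earlier task. Without contexts, a model with total squared error $\mathcal E$ lowers the regret to order $\sqrt{\mathcal E}$, even when $\mathcal E$ is unknown [15, 17].

Wei, Luo and Agarwal [18] found three obstacles to such a guarantee in the presence of contexts. The optimal rate becomes $\min\{\sqrt{\mathcal E}\,T^{1/4},\sqrt T\}$, this rate cannot be reached without knowing $\mathcal E$, and choosing among $M$ models costs order $M$. Their lower bounds use policy classes built for the purpose. They do not tell a learner what is possible with its own class, and infinite classes are left as future work. It has therefore remained open which policy classes admit regret of order $\sqrt{\mathcal E}$, and what the rate is for the others.

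In this work we answer this question in both settings of [18]. For adversarial environments the rate is determined by an eluder dimension $\mathfrak e$ of the policy class, and for stochastic environments by a star number $\mathfrak s$. Our main algorithm plays a convex combination of exponential weights and of small sets of policies that we call chains. Without knowing the error $\mathcal E^*$ of the best of $M$ predictors, it has regret
$$O\Big(\sqrt{K\mathcal E^*\ln N}+\big(\mathfrak e\ln N\ln(KT)+\ln M\big)\ln T\Big).$$
Thus one additive term pays for all three obstacles. For example, the $2^n$ parities on $n$ bits admit regret $O(\sqrt{n\mathcal E}+n^2\ln^2T)$, while the earlier bounds are either polynomial in $T$ or exponential in $n$.

Section 2 reviews earlier results and Section 3 sets up the problem. The algorithm is presented in Section 4 and extended to several predictors in Section 5. Section 6 treats stochastic environments, and Section 7 gives the matching lower bounds and the classification of infinite classes. The proofs are in the appendix.

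## 2 Related Work

Two lines of research are close to ours.

**Bandits with Loss Predictors.** Rakhlin and Sridharan [15] developed the optimistic updates that we use, including for linear bandits and for several predictors. Wei and Luo [17] obtained $\tilde O(\sqrt{K\mathcal E}+K)$ for $K$ arms with a log-barrier regularizer, and Bubeck et al. [5] combined this barrier with the entropy. Applied to policies, these methods pay polynomially for $N$, or for the dimension of the linear span of the class.

The closest work is [18]. With $d=K\ln N$, it obtains $O(\sqrt{d\mathcal E}\,T^{1/4}+d\sqrt{\mathcal E})$ for known $\mathcal E$. It also obtains order $\sqrt{\mathcal E}\,T^{1/3}$ for unknown $\mathcal E$ and order $\sqrt{M\mathcal E^*}\,T^{1/4}+M$ for $M$ predictors. We borrow its action remapping in Section 6, and our lower bounds adapt its hard instances to a given class. Our new ingredient is a substitute for the log-barrier whose cost scales with $\mathfrak e\ln N$ instead of $N$. It is built from entropies with several learning rates, as in [6], restricted to a polytope that depends on the class.

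**Disagreement Dimensions.** The star number was introduced for active learning by Hanneke and Yang [10]. The eluder dimension is due to Russo and Van Roy [16], and its combinatorial form is studied in [9, 14]. Foster et al. [8] relate these two quantities to gap-dependent regret under stochastic and adversarial contexts, respectively. Jia et al. [11] find an additive eluder dimension of the regression class in variance-dependent bounds. Both works assume that a known class contains the mean losses. We make no such assumption, and our dimensions concern the policies alone.

## 3 Problem Formulation

Let $K,T\ge2$ and let $\Pi\subseteq[K]^{\mathcal X}$ contain $N\ge2$ distinct policies. The class is finite until Section 7.1. In round $t$ the learner sees a context $x_t$ and a prediction $m_t\in[0,1]^K$. It plays $a_t$ and observes the entry $\ell_t(a_t)$ of $\ell_t\in[0,1]^K$. Its regret is
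$$R=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big).$$

Write $\varepsilon_t=\|\ell_t-m_t\|_\infty$ and fix a budget $\mathcal E\in[1,T]$. As in [18], there are two kinds of environment.

- An *adversarial* environment is a sequence $(x_t,\ell_t,m_t)_{t\le T}$, fixed in advance, with $\sum_t\varepsilon_t^2\le\mathcal E$.
- A *stochastic* environment draws the triples i.i.d., with $T\,\mathbb E\varepsilon_1^2\le\mathcal E$.

The minimax regrets for given $(\Pi,T,\mathcal E)$ are denoted by $R_{\rm adv}$ and $R_{\rm sto}$.

**Definition 1.** A policy $\pi$ *covers* the pair $(x,a)$ if $\pi(x)=a$. A finite set of policies is a *chain* if it can be ordered so that each member covers a pair that no earlier member covers. It is a *star* if each member covers a pair that no other member covers. We write $\mathfrak e$ and $\mathfrak s$ for the suprema of the sizes of chains and of stars in $\Pi$.

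Every subset of a chain, including the empty set, is a chain, and $2\le\mathfrak s\le\mathfrak e\le N$. For $K=2$, the numbers $\mathfrak e$ and $\mathfrak s$ are within one of the usual combinatorial eluder dimension and star number.

The $K$ constant policies have $\mathfrak s=\mathfrak e=K$. A class of $N$ thresholds on the line has $\mathfrak s=2$ and $\mathfrak e=N$. Parities on $n$ bits have $\mathfrak e\le n+1$, because the coefficient vectors of a chain are affinely independent over $\mathbb F_2$.

We write $[z]_\sigma$ for the projection of $z$ onto $[-\sigma,\sigma]$. For $|z|\le1$ and $\sigma\in(0,1]$,
$$|z-[z]_\sigma|\le\frac{z^2}{4\sigma}\,\mathbf 1\{\sigma<1\}.\tag{1}$$

## 4 Weighted Chains

Exponential weights can give a tiny probability to an action whose loss is overpredicted, and then fail to notice the error. Uniform exploration prevents this but makes the regret polynomial in $T$. We explore with chains instead. A chain has at most $\mathfrak e$ members, and if it misses an action, any policy playing that action can be appended to it.

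### 4.1 Weight Update

Let $P\subseteq\mathbb R^\Pi$ be the convex hull of the indicator vectors of all chains. Given a learning rate $\eta>0$ and a clipping level $\sigma\in(0,1]$, set
$$J=\lceil\log_2(KT)\rceil,\qquad \eta_j=2^{-j}\eta,\qquad\gamma_j=32\sigma\eta_j\qquad(j=0,\dots,J).$$
The weights consist of layers $w=(w_0,\dots,w_J)$, each a nonnegative vector indexed by $\Pi$. Their domain and regularizer are
$$\Omega=\Big\{w\ge0:\ \sum_{j,\pi}w_j(\pi)=1,\ \ w_j\in\gamma_jP\text{ for all }j\ge1\Big\},\qquad
\psi(w)=\sum_{j,\pi}\frac{w_j(\pi)}{\eta_j}\ln\frac{w_j(\pi)}{e\gamma_j}.$$
Layer $0$ has no chain constraint. The deeper layers have less room and react more slowly.

For $y\in\mathbb R^K$ let $\langle w,y\rangle_t=\sum_{j,\pi}w_j(\pi)\,y(\pi(x_t))$. In round $t$ the learner computes
$$w^t=\arg\min_{w\in\Omega}\ \sum_{s<t}\langle w,\hat\ell_s\rangle_s+\langle w,m_t\rangle_t+\psi(w).\tag{2}$$
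It draws $a_t$ from
$$p_t(a)=\Big(1-\frac1T\Big)\sum_{j}\sum_{\pi:\pi(x_t)=a}w^t_j(\pi)+\frac1{KT},\tag{3}$$
and forms the estimate
$$\hat\ell_t(a)=m_t(a)+\frac{c_t\,\mathbf 1\{a=a_t\}}{p_t(a_t)},\qquad c_t=[\ell_t(a_t)-m_t(a_t)]_\sigma.\tag{4}$$

### 4.2 Analysis

The cost of the chain layers is measured by
$$S=32\,\mathfrak e\,J\,(2+\ln N).$$

**Theorem 1.** *Suppose $\frac1{32KT}\le\sigma\eta\le1$. In every adversarial environment, the strategy (2)–(4) satisfies*
$$R\le\frac{\ln N}{\eta}+14\eta K\mathcal E+\sigma S+\frac{\mathcal E}{2\sigma}\mathbf 1\{\sigma<1\}+1.$$
*With $\sigma=\min\{1,\sqrt{\mathcal E/S}\}$ and $\eta=\max\big\{\sqrt{\ln N/(K\mathcal E)},\,\frac1{32\sigma KT}\big\}$, this gives*
$$R\le15\sqrt{K\mathcal E\ln N}+2\min\{S,\sqrt{S\mathcal E}\}.$$

The first term is the bound of Exp4 with $T$ replaced by $\mathcal E$. The second never exceeds $2S$, and the horizon enters it only through a logarithm.

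## 5 Weighted Chains with Multiple Predictors

Now suppose that predictions $m_t^1,\dots,m_t^M\in[0,1]^K$ are available, and that the error
$$\mathcal E^*=\min_i\sum_t\|\ell_t-m_t^i\|_\infty^2$$
of the best one is unknown. For $\sigma=1$, the predictions enter the proof of Theorem 1 only through
$$\sum_t\omega_t\big(\ell_t(a_t)-m_t(a_t)\big)^2,\qquad\omega_t=\min\{1,\eta/p_t(a_t)\}.$$
These terms are bounded and can be evaluated for every predictor. We therefore use a convex combination of the predictors, with softmax weights driven by their contributions to the regret bound. Bilaj et al. [3] weight source models in linear bandits in this manner. We analyze the weights by the exp-concavity argument of [13].

> **Algorithm 1: Weighted Chains**
>
> For phases $k=0,1,2,\dots$, discard all earlier data and set $\sigma=1$, $\eta=2^{-k}$ and $\alpha_i=1/M$. In each round of the phase:
>
> 1. Form $m_t=\sum_i\alpha_im_t^i$.
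> 2. Play and estimate according to (2)–(4).
> 3. Multiply each $\alpha_i$ by $\exp\big(-\tfrac12\omega_t(\ell_t(a_t)-m^i_t(a_t))^2\big)$ and normalize.
> 4. End the phase if its sum of $\omega_tc_t^2$ exceeds $2^k\ln N+2\ln M$.

**Theorem 2.** *For every sequence of contexts, losses and predictions fixed in advance, Algorithm 1 satisfies*
$$R\le60\sqrt{K\mathcal E^*\ln N}+O\big((S+\ln M)\ln T\big).$$

For classes with small $\mathfrak e$, all three obstacles of [18] disappear. Moreover $\mathcal E^*\le T$, so misleading predictors cost only the additive term beyond the rate of Exp4.

## 6 Stochastic Environments

With i.i.d. data, policies can be eliminated for good. The survivors can then be explored with a few stars, which may be much smaller than a chain. Set
$$v=\frac{\mathcal E}T,\qquad H=\lceil\log_2T\rceil+1,\qquad\Lambda=\ln(4NH^2T),\qquad S'=\mathfrak sH^2\Lambda,$$
$$\sigma=\min\{1,\sqrt{\mathcal E/S'}\},\qquad\rho=2\sigma\mathfrak sH+\sqrt{\frac{(K+H)\mathcal E}{H\Lambda}},\qquad\beta=\frac v{4\sigma}\mathbf 1\{\sigma<1\}.$$

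The *predicted gap* of an action is $g_t(a)=m_t(a)-\min_bm_t(b)$. The *greedy* action is the first one with gap zero. Following the remapping of [18], a *rule* $f=(\pi,\theta)$ plays $\pi(x_t)$ if this action has gap at most $\theta$, and plays greedily otherwise. We write $f_t$ for its action in round $t$. Let $\mathcal F$ be the set of the $NH$ rules with $\pi\in\Pi$ and $\theta\in\{\rho,\rho/2,\dots,\rho/2^{H-1}\}$.

> **Algorithm 2: Elimination with Stars**
>
> Start with $V=\mathcal F$ and use epochs of lengths $n=1,2,4,\dots$. All sums run over the current epoch.
>
> 1. For each $\theta$, choose a minimal subset of $\{\pi:(\pi,\theta)\in V\}$ that covers the same pairs as this whole set. Let $C\subseteq V$ collect the corresponding rules.
> 2. In round $t$, follow a rule drawn from $\frac12Q_t+\frac12\mathrm{Unif}(C)$, where $Q_t(f)\propto\exp\big(\sum_{s<t}\xi_s(f)^2/\rho^2\big)$ on $V$. With $p_t$ the resulting distribution of the action, record
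> $$\xi_t(f)=\frac{[\ell_t(a_t)-m_t(a_t)]_\sigma\mathbf 1\{f_t=a_t\}}{p_t(a_t)},\qquad Y_t(f)=g_t(f_t)+\xi_t(f).$$
> 3. After the epoch, compute
> $$r(f)=\frac{\sum_tY_t(f)^2}{4\rho n}+\frac{4\rho\Lambda}n+\beta,\qquad U(f)=\frac1n\sum_tY_t(f)+r(f).$$
> 4. Keep the rules with $U(f)\le\min_VU+2W_n$, where $W_n=\frac{8(K+H)v}\rho+\frac{7\rho\Lambda}n+\beta$.

The set $C$ bounds the range of the estimates. The weights $Q_t$ bound their variance by favoring the rules that have been estimated least accurately so far. Elimination with a variance-controlling distribution goes back to Dudík et al. [7].

**Theorem 3.** *In every stochastic environment, Algorithm 2 satisfies*
$$R=O\Big(\sqrt{(K+H)H\Lambda\,\mathcal E}+\min\{S',\sqrt{S'\mathcal E}\}\Big).$$

Up to logarithms, this is the bound of Theorem 1 with $\mathfrak s$ in place of $\mathfrak e$.

## 7 Minimax Rates

The two dimensions are necessary for each individual class. Define
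$$\Psi(D)=\sqrt{\mathcal E}+\min\big\{\bar D,\sqrt{\bar D\mathcal E}\big\},\qquad\bar D=\min\{D,\sqrt T\}.$$

**Theorem 4.** *There is a factor $\kappa$, given by a fixed polynomial in $K$, $\ln N$ and $\ln T$, such that for every finite $\Pi$ and every $\mathcal E\in[1,T]$,*
$$\tfrac1{32}\Psi(\mathfrak e)\le R_{\rm adv}\le\kappa\,\Psi(\mathfrak e),\qquad\tfrac1{32}\Psi(\mathfrak s)\le R_{\rm sto}\le\kappa\,\Psi(\mathfrak s).$$

The worst-case rate of [18] corresponds to a dimension of at least $\sqrt T$. That rate is the same in both settings, but a given class can separate them. For about $\sqrt T$ thresholds and $\mathcal E=1$, the regret is polylogarithmic in stochastic environments and at least of order $T^{1/4}$ in adversarial ones.

### 7.1 Infinite Policy Classes

We now allow $\Pi$ to be infinite, under the usual measurability conditions of VC theory.

**Theorem 5.** *Let $K=2$ and $|\Pi|\ge2$. Uniformly over $\mathcal E\in[1,T]$, up to powers of $\ln T$ and constants depending on $\Pi$, the minimax regret is as follows.*

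| Rate | Stochastic environments | Adversarial environments |
|---|---|---|
| $\sqrt{\mathcal E}$ | $\mathfrak s<\infty$ | $\Pi$ finite |
| $\min\{\sqrt{\mathcal E}\,T^{1/4},\sqrt T\}$ | $\mathfrak s=\infty$, finite VC dimension | $\Pi$ infinite, finite Littlestone dimension |
| $\sqrt{\mathcal ET}$ | infinite VC dimension | infinite Littlestone dimension |

In particular, the class of all thresholds on the real line admits regret $\tilde O(\sqrt{\mathcal E})$ under every distribution.

## 8 Discussion and Outlook

The value of a loss predictor is governed by how many separate chances the policy class offers for overlooking a good action. An adversary can present these chances one after another, which leads to chains. An i.i.d. environment must present them all at once, which leads to stars.

Some questions remain. Like [18], we do not determine the exact dependence on $K$ and $\ln N$, and we do not know whether the factor $\ln N$ in $S$ is needed. Our algorithms are not oracle-efficient, since (2) requires optimization over the chain polytope and Algorithm 2 maintains its rules explicitly. Algorithm 2 also uses the budget $\mathcal E$, and it would be interesting to prove Theorem 2 with $\mathfrak s$ in place of $\mathfrak e$ for i.i.d. data.

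## Appendix A. Proof of Theorem 1

We begin with three lemmas. They hold for every realization, also when the predictions depend on the past.

The set $\Omega$ is compact and convex. It contains a point with all coordinates positive, since singletons and the empty set are chains. As $z\ln z$ has slope $-\infty$ at zero, all coordinates of $w^t$ are positive.

**Lemma 1.** *Fix a round $t$ and an action $a$, and let $q_j=\sum_{\pi:\pi(x_t)=a}w_j^t(\pi)$. If $q_k<\gamma_k$ for some $k\ge1$, then for all $j<k$,*
$$\frac{q_j}{\gamma_j}\le\Big(\frac{q_k}{\gamma_k}\Big)^{2^{k-j}}.$$

*Proof.* Write $w=w^t$ and fix $\pi$ with $\pi(x_t)=a$. Moving weight between two layers of the same policy leaves the linear part of (2) unchanged.

For $j\ge1$, a small amount can be moved from $w_j(\pi)$ to $w_0(\pi)$ within $\Omega$, because removing $\pi$ from a chain leaves a chain. Optimality gives
$$\frac1{\eta_j}\ln\frac{w_j(\pi)}{\gamma_j}\le\frac1{\eta_0}\ln\frac{w_0(\pi)}{\gamma_0},\tag{5}$$
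which is also trivially true for $j=0$.

Now write $w_k/\gamma_k$ as the mean indicator vector of a random chain $B$. The expected number of members of $B$ that cover $(x_t,a)$ is $q_k/\gamma_k<1$. With positive probability no member covers it, and in that case $\pi\notin B$ and $B\cup\{\pi\}$ is a chain. Hence a small amount can also be moved from $w_0(\pi)$ to $w_k(\pi)$, and (5) is an equality for layer $k$.

It follows that $w_j(\pi)/\gamma_j\le(w_k(\pi)/\gamma_k)^r$ with $r=2^{k-j}$. Sum over the policies that play $a$, and use $\sum z_\pi^r\le(\sum z_\pi)^r$ for $z_\pi\ge0$. ∎

**Lemma 2.** *Let $u\in\Omega$ put weight one on a single policy in layer $0$. If $\sigma\eta\ge\frac1{32KT}$, then*
$$\psi(u)-\min_\Omega\psi\le\frac{\ln N}\eta+\sigma S.$$

*Proof.* Take $w\in\Omega$ and let $y_j$ be the total weight of layer $j$. By convexity,
$$\psi(w)\ge\sum_j\frac{y_j}{\eta_j}\ln\frac{y_j}{eN\gamma_j}.$$
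For $j\ge1$ we have $y_j/\gamma_j\le\mathfrak e\le N$. Since $z\ln(eN/z)$ increases on $[0,N]$, such a layer contributes at most $32\sigma\mathfrak e(1+\ln N)$ to $-\psi(w)$.

Layer $0$ contributes to $\psi(u)-\psi(w)$ at most
$$\frac1\eta\Big[(1-y_0)\ln\frac1{e\gamma_0}+y_0\ln N-y_0\ln y_0\Big]\le\frac1\eta\Big[\ln N+(1-y_0)\ln\frac1{\gamma_0}\Big],$$
where we used $-y_0\ln y_0\le1-y_0$. We have $1-y_0\le\mathfrak e\sum_{j\ge1}\gamma_j\le\mathfrak e\gamma_0$ and $\ln(1/\gamma_0)\le\ln(KT)\le J$. So this contribution is at most $\ln N/\eta+32\sigma\mathfrak eJ$. Adding the $J$ other layers proves the claim. ∎

**Lemma 3.** *Suppose $\frac1{32KT}\le\sigma\eta\le1$. For every $n\le T$ and $\pi\in\Pi$,*
$$\sum_{t\le n}\Big(\langle w^t,\hat\ell_t\rangle_t-\hat\ell_t(\pi(x_t))\Big)\le\frac{\ln N}\eta+\sigma S+14\sum_{t\le n}c_t^2\min\Big\{\frac1\sigma,\frac\eta{p_t(a_t)}\Big\}.$$

*Proof.* Let $F_t(w)=\psi(w)+\sum_{s\le t}\langle w,\hat\ell_s\rangle_s$, and let $B_\psi$ be the Bregman divergence of $\psi$. First-order optimality in (2) gives, for all $w\in\Omega$,
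$$F_{t-1}(w)+\langle w,m_t\rangle_t\ge F_{t-1}(w^t)+\langle w^t,m_t\rangle_t+B_\psi(w,w^t).$$
Adding $\langle w,\hat\ell_t-m_t\rangle_t$ and minimizing over $w$ yields
$$\min_\Omega F_t\ge\min_\Omega F_{t-1}+\langle w^t,\hat\ell_t\rangle_t-\delta_t,\qquad
\delta_t=\sup_{w\ge0}\big\{\langle w^t-w,\hat\ell_t-m_t\rangle_t-B_\psi(w,w^t)\big\}.$$
We sum over $t$, use $\min_\Omega F_n\le F_n(u)$ for the point $u$ concentrated on $\pi$ in layer $0$, and apply Lemma 2. It remains to bound $\delta_t$.

Write $p=p_t(a_t)$ and $c=c_t$, and take $q_j$ from Lemma 1 with $a=a_t$. By (3), $\sum_jq_j\le2p$ and $p\ge\frac1{KT}\ge\sigma\eta_J$. The supremum defining $\delta_t$ separates over the coordinates. With $e^z-1-z\le\frac12z^2e^{|z|}$ and $|c|\le\sigma$, we obtain
$$\delta_t=\sum_j\frac{q_j}{\eta_j}\Big(e^{-\eta_jc/p}-1+\frac{\eta_jc}p\Big)\le\frac{c^2}{2p^2}\sum_j\eta_jq_je^{\sigma\eta_j/p}.\tag{6}$$

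*Case $p\ge\sigma\eta$.* The last sum is at most $2e\eta p$, so $\delta_t\le ec^2\eta/p$.

*Case $p<\sigma\eta$.* Choose $k\in\{1,\dots,J\}$ with $\sigma\eta_k\le p<2\sigma\eta_k$. The layers $j\ge k$ contribute at most $2ep^2/\sigma$ to the last sum in (6).

Moreover $q_k\le2p<\gamma_k/8$. For $j<k$ and $r=2^{k-j}$, Lemma 1 therefore gives $q_j\le\gamma_j8^{-r}$, and so
$$\eta_jq_je^{\sigma\eta_j/p}\le32\sigma\eta_j^2\,(e/8)^r\le\frac{32p^2}\sigma\,r^2(e/8)^r.$$
Since $\sum_{r=2,4,8,\dots}r^2(e/8)^r<0.7$, the whole sum is at most $28p^2/\sigma$. Thus $\delta_t\le14c^2/\sigma$.

In both cases $\delta_t\le14c^2\min\{1/\sigma,\eta/p\}$. ∎

*Proof of Theorem 1.* By (1), the conditional mean of each $\hat\ell_t(a)$ is within $\frac{\varepsilon_t^2}{4\sigma}\mathbf 1\{\sigma<1\}$ of $\ell_t(a)$. This bias is paid once for the learner and once for the comparator. The uniform part of (3) costs at most $1/T$ per round. Finally, $\mathbb E[c_t^2/p_t(a_t)]\le K\varepsilon_t^2$. Taking expectations in Lemma 3 proves the first bound.

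The tuned parameters are admissible because $\sigma\sqrt{\ln N/(K\mathcal E)}\le\sqrt{\ln N/(KS)}\le1$. They give
$$R\le15\sqrt{K\mathcal E\ln N}+\frac{\mathcal E}{2\sigma T}+\sigma S+\frac{\mathcal E}{2\sigma}\mathbf 1\{\sigma<1\}+1.$$
Here $\sigma S=\min\{S,\sqrt{S\mathcal E}\}\ge16$. If $\sigma<1$ then $\mathcal E/\sigma=\sigma S$, and if $\sigma=1$ then $\mathcal E/(\sigma T)\le1$. In either case the last four terms sum to at most $2\sigma S$. ∎

## Appendix B. Proof of Theorem 2

Let $i$ be the best predictor. Put $z_t=\ell_t(a_t)-m_t^i(a_t)$ and $X=\sum_{t\le T}z_t^2/p_t(a_t)$, so that $\mathbb EX\le K\mathcal E^*$.

For $\omega,\ell\in[0,1]$, the function $y\mapsto\exp(-\frac\omega2(\ell-y)^2)$ is concave on $[0,1]$. Hence the normalizing constant in step 3 is at most $\exp(-\frac12\omega_tc_t^2)$. The product of these constants over a phase is at least $\frac1M\exp(-\frac12\sum\omega_tz_t^2)$. Therefore, within phase $k$,
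$$\sum\omega_tc_t^2\le\sum\omega_tz_t^2+2\ln M\le\min\{T,2^{-k}X\}+2\ln M.$$
If phase $k$ is ended by step 4, it follows that $2^k\ln N<\min\{T,2^{-k}X\}$. This has two consequences.

First, every phase that starts has $2^k\le3T$. So there are $O(\ln T)$ phases, and Lemma 3 applies to each of them. Second, the sum of $2^k$ over all phases that start is at most $1+4\sqrt{X/\ln N}$.

Since $\omega_tc_t^2\le1$, the sum of these terms in phase $k$ is at most $2^k\ln N+2\ln M+1$. Adding Lemma 3 over the phases gives, for each $\pi$,
$$\sum_{t\le T}\Big(\langle w^t,\hat\ell_t\rangle_t-\hat\ell_t(\pi(x_t))\Big)\le60\sqrt{X\ln N}+15\ln N+O\big((S+\ln M)\ln T\big).$$
The estimates are conditionally unbiased because $\sigma=1$, and the uniform part of (3) costs at most one in total. Taking expectations and applying Jensen's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $\mu(f)=\mathbb E[\ell_t(f_t)-\min_bm_t(b)]$, and let $f^*=(\pi^*,\theta^*)$ minimize $\mu$ over $\mathcal F$. Write $G_t=g_t(f_t^*)\in[0,\theta^*]$.

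**Lemma 4.** *We have $\mathbb E\ell_t(f_t^*)\le\min_\pi\mathbb E\ell_t(\pi(x_t))+v/\rho$ and $\mathbb EG_t^2\le8Hv+\rho^2/T^2$.*

*Proof.* Replacing an action of gap $g>0$ by the greedy action increases the loss by at most $2\varepsilon_t-g\le\varepsilon_t^2/g$. Applied to the rules $(\pi,\rho)$, this proves the first claim.

Take a grid value $\theta<\theta^*$. The rule $(\pi^*,\theta)$ plays greedily on the event $\{G_t>\theta\}$ and agrees with $f^*$ elsewhere. By the optimality of $f^*$ and the inequality $2\varepsilon\le G/2+2\varepsilon^2/G$,
$$0\le\mathbb E\big[(2\varepsilon_t-G_t)\mathbf 1\{G_t>\theta\}\big]\le\frac{2v}\theta-\frac12\mathbb E\big[G_t\mathbf 1\{G_t>\theta\}\big].$$
Hence $\mathbb E[G_t^2\mathbf 1\{\theta<G_t\le2\theta\}]\le8v$. Summing over these grid values proves the second claim, since the smallest grid value is at most $\rho/T$. ∎

The next two bounds are standard.

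**Lemma 5.** *Let $Z_1,\dots,Z_n$ be adapted, with conditional means $\nu_t$. Each of the following statements holds with probability at least $1-e^{-\Lambda}$.*

*(a) If $Z_t\in[0,1]$, then $\sum Z_t\le2\sum\nu_t+\Lambda$.*

*(b) If $|Z_t|\le\frac12$, then $\sum(Z_t-\nu_t)\le\sum Z_t^2+\Lambda$.*

*Proof.* On the respective ranges, $e^z\le1+2z$ and $e^{z-z^2}\le1+z$. Thus $\exp\sum(Z_t-2\nu_t)$ and $\exp\sum(Z_t-Z_t^2-\nu_t)$ have mean at most one. Apply Markov's inequality. ∎

*Proof of Theorem 3.* Consider a completed epoch of length $n$ that starts with $f^*\in V$, and condition on its past.

*Range of the estimates.* Each subset chosen in step 1 is a star by minimality, so $|C|\le\mathfrak sH$. In every round, the action of each rule in $V$ is also played by a rule in $C$ with the same $\theta$. Hence $p_t(f_t)\ge\frac1{2\mathfrak sH}$ for all $f\in V$. It follows that $|\xi_t(f)|\le\rho$ and $|Y_t(f)|\le2\rho$.

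*Confidence intervals.* By (1), the conditional mean of $Y_t(f)$ is within $\beta$ of $\mu(f)$. Lemma 5(b), applied to $\pm Y_t(f)/(4\rho)$, gives
$$\mu(f)\le U(f)\le\mu(f)+2r(f)\qquad\text{for all }f\in V.\tag{7}$$

*Width for $f^*$.* Let $Z_t=\sum_fQ_t(f)\xi_t(f)^2/\rho^2\in[0,1]$. The rules that play $a_t$ have total $Q_t$-weight at most $2p_t(a_t)$. Thus $Z_t\le2\varepsilon_t^2/(\rho^2p_t(a_t))$, and its conditional mean is at most $2Kv/\rho^2$.

Since $e^z\le1+2z$ on $[0,1]$, the normalizer of $Q_t$ grows by a factor of at most $e^{2Z_t}$ in round $t$. Together with Lemma 5(a), this gives
$$\sum_t\xi_t(f^*)^2\le\rho^2\Big(\ln|V|+2\sum_tZ_t\Big)\le8Kvn+3\rho^2\Lambda.$$
Lemma 4 and Lemma 5(a), applied to $G_t^2/\rho^2$, give $\sum_tG_t^2\le16Hvn+2\rho^2\Lambda$. Hence
$$\sum_tY_t(f^*)^2\le32(K+H)vn+10\rho^2\Lambda,$$
and therefore $r(f^*)\le W_n$.

*Elimination.* By (7), $U(f^*)\le\mu(f^*)+2W_n\le\min_VU+2W_n$, so $f^*$ survives. Every survivor satisfies
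$$\mu(f)\le U(f)\le U(f^*)+2W_n\le\mu(f^*)+4W_n.$$

*Summation.* There are at most $H$ epochs, and each uses Lemma 5 at most $2NH+2$ times. The total failure probability is at most $4NH^2e^{-\Lambda}=1/T$, which costs at most one unit of regret. The first round also costs at most one.

The rule followed in a round is drawn independently of that round's triple. An epoch that follows one of length $n$ therefore has at most $2n$ rounds, each with expected regret at most $4W_n$ against $f^*$. Adding the first claim of Lemma 4 gives
$$R\le2+\frac{33(K+H)\mathcal E}\rho+56\rho\Lambda H+\frac{\mathcal E}\sigma\mathbf 1\{\sigma<1\}.$$
Substituting $\rho$ and $\sigma$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4

*Upper bounds.* If the relevant dimension is at most $\sqrt T$, use Theorem 1 or Theorem 3. Otherwise use the better of two published bounds.

Exp4 has regret $O(\sqrt{KT\ln N})$ [1]. By [18, Theorem 4], for any $\eta,\sigma>0$ and $\mu\in(0,1]$ there is an algorithm whose regret on every fixed sequence with total error $E$ is at most
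$$\frac{\ln N}\eta+\frac{2\eta K^2E}\mu+\mu T\sigma+2\mu\sqrt{ET}+\frac E\sigma.$$
Tuned for $E\le\mathcal E$, this is $O(\sqrt{d\mathcal E}\,T^{1/4}+d\sqrt{\mathcal E})$ with $d=K\ln N$. The display is increasing and concave in $E$. So both bounds extend to stochastic environments by conditioning on the sequence.

For the lower bounds, let $D$ be the relevant dimension. It suffices to force one sixteenth of each term of $\Psi(D)$ separately.

*The term $\sqrt{\mathcal E}$.* Repeat a context on which two policies play different actions $a$ and $a'$. Give all other actions loss and prediction $1$. Predict $\frac12$ for $a$ and $a'$, and set
$$\ell_t(a)=\tfrac12+\Delta Z_t,\qquad\ell_t(a')=\tfrac12-\Delta Z_t,\qquad\Delta=\tfrac12\sqrt{\mathcal E/T}.$$
The signs $Z_t$ are i.i.d. with mean either $b$ or $-b$, where $b=1/(4\sqrt T)$. Every realization has error at most $\mathcal E$.

The two laws of the sequence have KL divergence $Tb\ln\frac{1+b}{1-b}\le\frac3{16}$. By Pinsker's inequality their total variation distance is below $\frac12$. Averaged over the two laws, each round therefore has a suboptimal action with probability at least $\frac14$, at an expected cost of at least $2\Delta b$.

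The regret is at least $T\Delta b/2=\sqrt{\mathcal E}/16$ under one of the laws. By averaging, it is also at least this large on some fixed sequence.

*The second term.* Put
$$k=\min\{D-1,\lfloor\sqrt T\rfloor\}\ge\bar D/2,\qquad\Delta=\tfrac12\min\{1,\sqrt{\mathcal E/k}\}.$$
We show that the regret is at least $\Delta k/4$, which is at least $\frac1{16}\min\{\bar D,\sqrt{\bar D\mathcal E}\}$.

Take policies $\pi_1,\dots,\pi_{k+1}$ that form a chain listed in reverse order (adversarial case) or a star (stochastic case). For each $i\le k$ there is a pair $(x^i,b_i)$ covered by $\pi_i$. It is covered by no $\pi_j$ with $j>i$ in the first case, and by no $\pi_j$ with $j\ne i$ in the second.

We use three kinds of round.

- In a *neutral* round, all losses and predictions equal $\frac12$.
- A round of *type $i$* has context $x^i$. Its losses and predictions equal $\frac12+\Delta$ for $b_i$ and $\frac12$ for all other actions.
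- A *flipped* round of type $i$ is the same, except that the true loss of $b_i$ is $\frac12-\Delta$. Its squared error is $4\Delta^2\le\mathcal E/k$.

Let $A_i$ be the event that the learner never plays $b_i$ in a round of type $i$, flipped or not.

*Adversarial case.* Environment $0$ presents $k$ rounds of type $1$, then $k$ rounds of type $2$, and so on up to type $k$. The remaining rounds are neutral. Environment $i$ agrees with it before block $i$, flips block $i$, and is neutral afterwards. All these environments have error at most $\mathcal E$.

The policy $\pi_{k+1}$ is optimal in every round of environment $0$, and $\pi_i$ is optimal in every round of environment $i$. On $A_i$, the observations in environments $0$ and $i$ agree through block $i$. Hence $\mathbb P_i(A_i)=\mathbb P_0(A_i)$.

If $\mathbb P_0(A_i)\le\frac12$ for all $i$, the regret in environment $0$ is at least $\Delta k/2$. Otherwise it is at least $\Delta k/2$ in some environment $i$.

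*Stochastic case.* In environment $0$, each round has type $i$ with probability $k/T$ for every $i\le k$, and is neutral otherwise. Environment $i$ flips the rounds of type $i$, so its expected total error is at most $\mathcal E$. By the star property, $\pi_{k+1}$ and $\pi_i$ are again optimal in every round of their respective environments.

If $\mathbb P_0(A_i)\le\frac34$ for all $i$, the regret in environment $0$ is at least $\Delta k/4$.

Otherwise take $i$ with $\mathbb P_0(A_i)>\frac34$. The number $n_i$ of rounds of type $i$ is binomial with integer mean $k$, so $k$ is its median [12]. The observations in environments $0$ and $i$ agree on $A_i$, which gives
$$\mathbb P_i(A_i,\ n_i\ge k)=\mathbb P_0(A_i,\ n_i\ge k)\ge\tfrac14.$$
The regret in environment $i$ is then at least $\Delta k/4$. ∎

## Appendix E. Proof of Theorem 5

*Lower bounds in the first two rows.* Apply Theorem 4 to a finite subclass that contains a sufficiently large star or chain. For the adversarial column we need the known fact that an infinite binary class has $\mathfrak e=\infty$ (see [9]).

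To see this, split a finite subclass at a context where its members disagree. Take a chain in the larger part and append a policy from the other part. By induction, any $2^h$ policies contain a chain of size $h+1$.

*Adversarial upper bounds.* The first row is Theorem 1. For Littlestone dimension $d$, Ben-David et al. [2] construct at most $(T+1)^d$ experts, each a function of the contexts seen so far. On every context sequence, each policy agrees throughout with one of them. Regard $(x_1,\dots,x_t)$ as the context and the experts as policies. The two published bounds in Appendix D then give the second row.

*Stochastic upper bounds.* A shattered set of size $d$ yields a star of size $d$. So the VC dimension $d$ is finite in both of the first two rows.

For $n=1,2,4,\dots$, choose one representative of each labeling that $\Pi$ induces on $x_1,\dots,x_n$. By Sauer's lemma there are at most $(T+1)^d$ representatives, and their star number is at most $\mathfrak s$. In rounds $n+1,\dots,\min\{2n,T\}$, run the algorithm of Theorem 4 for this finite class, with the budget capped at the number of these rounds. A period with one round or one representative is trivial.

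By the VC bound for consistent hypotheses [4], the representative of a fixed $\pi$ differs from $\pi$ on a fresh context with expected probability $O(d\ln(2n)/n)$. The approximation therefore costs $O(d\ln^2T)$ in total. Summing over the $O(\ln T)$ periods and using $\mathcal E\ge1$ gives both rows.

*The last row.* Always playing greedily has regret at most $2\,\mathbb E\sum_t\varepsilon_t\le2\sqrt{\mathcal ET}$.

For the lower bounds, predict $\frac12$ for both actions and let $\Delta=\frac12\sqrt{\mathcal E/T}$. Each context receives a label. The action equal to the label has loss $\frac12-\Delta$, and the other action has loss $\frac12+\Delta$.

If the Littlestone dimension is infinite, take contexts and labels along a uniformly random path of a shattered tree of depth $T$. Some policy matches all the labels, so the expected regret is $\Delta T$.

If the VC dimension is infinite, draw the contexts uniformly from $2T$ shattered points that carry independent uniform labels. Some policy is optimal in every round, and each context is new with probability at least $\frac12$. The expected regret is at least $\Delta T/2$.

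Averaging fixes a path in the first case and a labeling in the second. ∎
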